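# A short proof of the approximation scheme for two-cell CDMA downlink rate allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boucherie, Bumb, Endrayanto and Woeginger gave a fully polynomial time approximation scheme (FPTAS) for downlink rate allocation in a two-cell CDMA network with a finite set of rates. This paper gives a short, self-contained proof of their theorem, for rational data, positive noise and arbitrary nonnegative utilities. A cell affects the feasibility of the powers through a single ratio, and an allocation is feasible exactly when the product of the two ratios is less than one. It therefore suffices to round the utilities once and to keep, for each cell and each rounded utility, an allocation of smallest ratio. The same method gives an FPTAS when the two base stations have limited transmit powers.

**Keywords:** CDMA, downlink rate allocation, power feasibility, ratio minimization, approximation scheme.

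**AMS Subject Classifications:** 90B18, 90C27, 90C59

## 1 Introduction

In a Code Division Multiple Access (CDMA) network, a higher data rate requires more transmit power, and this power interferes with all other users. Neighbouring base stations thus raise each other's power requirements, and for some choices of rates no power assignment exists. The downlink rate allocation problem asks for rates of maximum total utility among those that can be supported.

Boucherie, Bumb, Endrayanto and Woeginger [1] proved that for two cells and a finite set of rates this problem has an FPTAS. They characterize feasibility by a Perron-Frobenius eigenvalue and split the problem into two families of multiple-choice knapsack problems, linked by a real parameter. The knapsack problems are solved approximately by the scheme of [4]. Polynomially many values of the parameter are then selected, through an analysis of the level sets of the approximate optima and the rational search procedure of [8]. We are not aware of another published proof. Limited transmit powers are named in [1] as a topic for further research, and are treated in [2] for continuous rates.

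In this paper the utilities are rounded once, at the start, and everything afterwards is computed exactly. The two cells are handled separately, with no shared parameter. The approximation guarantee follows from one exchange: in each cell, replace the optimal allocation by one that has the same rounded utility and the smallest ratio. This removes the eigenvalue computation, the knapsack approximation subroutine, the rational search procedure and the analysis in Lemmas 3 to 9 of [1]. The proof uses no outside results.

The individual tools are known. Lemma 1 below is the feasibility criterion of [1, Theorem 2] with a direct proof, and the ratio already appears in constraint (11) of that paper. Rounding profits before dynamic programming goes back to Ibarra and Kim [7]. Minimizing a ratio through a sequence of linear problems is classical [9, 10]. The closest work in technique is that of Holzhauser and Krumke [6] on knapsacks with parametric weights, which builds on [3]. They round the profits and perform a binary search for each profit level, and Lemma 2 is a multiple-choice version of that step. Our contribution is the exchange argument that reduces the two-cell problem to this step, together with its extension to limited powers.

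Section 2 describes the model and Section 3 gives the feasibility criterion. Section 4 presents the scheme and completes the proof of the theorem of [1]. Section 5 treats limited powers, and Section 6 concludes.

## 2 Model

We use the model of [1]. A road between two base stations X and Y is divided into $L$ segments. Segments $1,\dots,I$ form the cell of X, and segments $I+1,\dots,L$ form the cell of Y. Segment $i$ contains $n_i\ge 1$ users and has path loss factors $l_{i,X},l_{i,Y}>0$ to the two stations. Each of its users receives a rate $r_i$ from a set $R$ of $K$ nonnegative numbers, and a power $p_i\ge 0$. The total powers of the stations are

$$x=\sum_{i\le I}n_ip_i,\qquad y=\sum_{i>I}n_ip_i .$$

Let $W>0$ be the chip rate, $N_0>0$ the noise, $\alpha\ge0$ the non-orthogonality factor and $\epsilon_D^*>0$ the required energy per bit to interference ratio. The quality requirement in a segment $i\le I$ is

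$$\frac{W}{r_i}\cdot\frac{p_i\,l_{i,X}}{\alpha\, l_{i,X}(x-p_i)+l_{i,Y}\,y+N_0}=\epsilon_D^* .$$

With $V(\rho)=\epsilon_D^*\rho/(W+\alpha\epsilon_D^*\rho)$, this becomes

$$p_i=V(r_i)\left(\alpha x+\frac{l_{i,Y}}{l_{i,X}}\,y+\frac{N_0}{l_{i,X}}\right). \tag{1}$$

As in [1], equation (1) is also the requirement for $r_i=0$, so a dropped segment receives no power. For $i>I$, exchange X with Y and $x$ with $y$. An allocation $r\in R^L$ is *feasible* if some $p\ge0$ satisfies all $L$ equations.

The utility of $r$ is $u(r)=\sum_i u_i(r_i)$. The numbers $u_i(\rho)$, $\rho\in R$, are nonnegative and otherwise arbitrary. All data are rational and encoded in binary.

## 3 Feasibility of the transmit powers

For $i\le I$ and $\rho\in R$ put

$$a_i(\rho)=\alpha\, n_iV(\rho),\qquad b_i(\rho)=\frac{l_{i,Y}}{l_{i,X}}\,n_iV(\rho),\qquad c_i(\rho)=\frac{N_0}{l_{i,X}}\,n_iV(\rho),$$

and for $i>I$ exchange X with Y. Given an allocation, let $a,b,c$ be the sums of $a_i(r_i),b_i(r_i),c_i(r_i)$ over the cell of X. Let $a',b',c'$ be the corresponding sums over the cell of Y. If $c=0$, then all rates in the cell of X are zero, so $a=b=0$. The same holds for Y.

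Multiplying (1) by $n_i$ and summing over each cell gives

$$x=ax+by+c,\qquad y=a'y+b'x+c'. \tag{2}$$

Conversely, a solution $x,y\ge0$ of (2) defines, through (1), powers $p\ge0$ whose totals are $x$ and $y$. So $r$ is feasible if and only if (2) has a nonnegative solution.

Define the *coupling* of the cell of X as

$$g=\frac{b}{1-a}\quad\text{if } a<1,\qquad g=\infty\quad\text{otherwise},$$

and define $g'$ for Y in the same way. The coupling is the extra power that a station needs for each unit of power sent by the other. It depends only on the rates in the station's own cell.

**Lemma 1** *An allocation is feasible if and only if $g$ and $g'$ are finite and $gg'<1$.*

**Proof** Suppose (2) has a nonnegative solution. Either $c=0$ and $a=0$, or $(1-a)x=by+c>0$. In both cases $a<1$, and likewise $a'<1$. So both sides of the equivalence imply $a,a'<1$, and we may assume this.

With $h=c/(1-a)\ge0$ and $h'=c'/(1-a')\ge0$, system (2) reads $x=gy+h$, $y=g'x+h'$. Equivalently,

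$$(1-gg')\,x=h+gh',\qquad y=g'x+h'. \tag{3}$$

If $gg'<1$, then (3) has a unique solution, and it is nonnegative. If $gg'\ge1$, then $b>0$, hence $c>0$ and $h>0$, and no $x\ge0$ satisfies the first equation. ■

## 4 The rate optimization problem

The problem to be solved is

$$(P)\qquad \max\{\,u(r)\ :\ r\in R^L \text{ is feasible}\,\}.$$

Denote its optimal value by $OPT$. By Lemma 1, lowering the coupling of a cell never destroys feasibility. We first show how to minimize the coupling when the utilities are small integers, and then reduce $(P)$ to that case by rounding.

Suppose that each segment $i$ and rate $\rho$ have a nonnegative integer *score* $s_i(\rho)$. The score of an allocation of a cell is the sum of $s_i(r_i)$ over that cell. Fix an integer $M\ge2$ that is a common denominator of all the numbers $a_i(\rho),b_i(\rho)$ and exceeds their sum. A suitable multiple of the product of the denominators will do, so $\log M$ is polynomial in the size of the data.

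**Lemma 2** *Given a cell and an integer $q\ge0$, one can find an allocation of the cell that has minimum coupling among those of score $q$, or decide that none of score $q$ has finite coupling. This takes $O(KL(q+1)\log M)$ arithmetic operations, and holds for arbitrary nonnegative rationals $a_i(\rho),b_i(\rho)$.*

**Proof** Number the segments of the cell $1,\dots,m$. For $t>0$,

$$g<t\iff b+ta<t,$$

since for $a\ge1$ both inequalities fail. The quantity $b+ta$ is a sum over the segments of the weights $w_i(r_i)=b_i(r_i)+t\,a_i(r_i)$. Let $D(i,z)$ be the least weight of an allocation of score $z$ to the first $i$ segments, or $\infty$ if there is none. Then $D(0,0)=0$, $D(0,z)=\infty$ for $z\neq0$, and

$$D(i,z)=\min_{\rho\in R}\,\{D(i-1,z-s_i(\rho))+w_i(\rho)\}. \tag{4}$$

Only the entries with $0\le z\le q$ have to be computed. By checking whether $D(m,q)<t$, we can thus test in $O(KL(q+1))$ operations whether some allocation of score $q$ has coupling below $t$. If so, tracing back through (4) produces one.

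A finite coupling equals $Mb/(M-Ma)$, a quotient of integers with numerator below $M^2$ and denominator between $1$ and $M$. Hence finite couplings are less than $M^2$, and two different ones are at least $M^{-2}$ apart.

If the test fails at $t=M^2$, no allocation of score $q$ has finite coupling. Otherwise, find by binary search the least $j\in\{1,\dots,M^4\}$ for which it succeeds at $t=j/M^2$. The coupling of the allocation obtained and the minimum coupling both lie in $[(j-1)/M^2,\ j/M^2)$, so they are equal. ■

The finite entries of these tables are integer multiples of $M^{-3}$ below $M+M^3$, so they have $O(\log M)$ bits.

Let $0<\epsilon<1$ be rational and put $Q=\lfloor L^2/\epsilon\rfloor$. The scheme performs the following round for each of the at most $KL$ values $U$ among the utilities $u_i(\rho)$.

- Put $\delta=\epsilon U/L$ and $s_i(\rho)=\lfloor \min\{u_i(\rho),U\}/\delta\rfloor$. If $U=0$, let all scores be zero.
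- For each cell and each $q\in\{0,\dots,Q\}$, list the allocation given by Lemma 2, if there is one.
- Combine each listed allocation of X with each listed allocation of Y, and keep the pairs with $gg'<1$.

The output is a pair of largest utility among those kept in all rounds, with powers given by (3) and (1). If no pair is kept, the scheme reports that $(P)$ is infeasible.

**Theorem 3** *The scheme is an FPTAS for $(P)$ in the model of Section 2. In time polynomial in the size of the instance and in $1/\epsilon$, it returns a feasible allocation of utility at least $(1-\epsilon)OPT$, or correctly reports that no feasible allocation exists.*

**Proof** Every pair that is kept is feasible by Lemma 1. Suppose that $(P)$ is feasible, let $r^*$ be optimal, and consider the round with $U=\max_i u_i(r_i^*)$. Note that $U\le OPT$.

Each score is at most $L/\epsilon$, so $r^*$ has score at most $Q$ in each cell. Its two couplings are finite, with product less than $1$. Each cell's list therefore contains an allocation with the same score as $r^*$ has in that cell, and with no larger coupling. These two allocations form a pair $r$ that is kept.

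We have $u_i(\rho)\ge\delta s_i(\rho)$ for all $i$ and $\rho$. Since $u_i(r_i^*)\le U$, we also have $\delta s_i(r_i^*)\ge u_i(r_i^*)-\delta$. Hence

$$u(r)\ \ge\ \delta\sum_i s_i(r_i)\ =\ \delta\sum_i s_i(r_i^*)\ \ge\ OPT-\epsilon U\ \ge\ (1-\epsilon)\,OPT. \tag{5}$$

Each round uses Lemma 2 exactly $2(Q+1)$ times and examines at most $(Q+1)^2$ pairs. The total is $O(K^2L^6\epsilon^{-2}\log M)$ arithmetic operations on numbers of polynomial length. ■

If the cell border is also to be optimized, run the scheme for each $I\in\{0,\dots,L\}$ and take the best output. An empty cell has $a=b=c=0$ and score zero, so it needs no special treatment.

## 5 Limited transmit powers

The proof of the theorem of [1] is now complete. Lemma 2 also allows us to impose limits on the two total powers. We use the monotone power iteration of [11], and the familiar observation that one of two stations may be assumed to transmit at its limit (see e.g. [5]).

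**Theorem 4** *Problem $(P)$ with the additional constraints $x\le\bar x$ and $y\le\bar y$, where $\bar x,\bar y$ are given positive rationals, has an FPTAS.*

**Proof** Call $(x,y)\in[0,\bar x]\times[0,\bar y]$ a *cover* of an allocation if

$$x\ge ax+by+c,\qquad y\ge a'y+b'x+c'.$$

An allocation with a cover is feasible within the limits. Indeed, iterating the right-hand sides of (2) from $(0,0)$ gives a nondecreasing sequence bounded by the cover, and its limit solves (2). This solution is the one given by (3).

Use the rounds and scores of Section 4. In each round, for all $q,q'\in\{0,\dots,Q\}$, do the following, skipping $(q,q')$ if a required allocation does not exist.

- Apply Lemma 2 with $\bar y\,b_i+c_i$ in place of $b_i$. This gives an allocation of X that minimizes $\xi=(b\bar y+c)/(1-a)$ among those with score $q$ and $a<1$.
- Apply recursion (4) with the weights $\bar y\,a_i+\xi\, b_i+c_i$. This gives an allocation of Y of score $q'$ that minimizes $\eta=a'\bar y+b'\xi+c'$.
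- Keep the pair if $\xi\le\bar x$ and $\eta\le\bar y$. In that case $(\xi,\bar y)$ is a cover of it.

Repeat this with the two cells exchanged. Output the best pair kept in any round, or report infeasibility if there is none. The running time is polynomial in the size of the instance and in $1/\epsilon$.

Let $r^*$ be optimal under the limits, and let $q,q'$ be its scores in the round with $U=\max_i u_i(r_i^*)$. Multiply its two total powers by a common factor $\lambda\ge1$ so that one reaches its limit and neither exceeds it. The result is a cover of $r^*$, because $c,c'\ge0$. If both powers are zero, then all rates are zero, and we take the cover $(\bar x,\bar y)$ instead. By symmetry, assume that the cover is $(x_0,\bar y)$.

The X-part of $r^*$ has $a<1$ by Lemma 1, and it satisfies $(b\bar y+c)/(1-a)\le x_0$. Hence $\xi\le x_0\le\bar x$. Evaluating on the Y-part of $r^*$ then gives

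$$\eta\le a'\bar y+b'\xi+c'\le a'\bar y+b'x_0+c'\le\bar y .$$

So a pair with the same scores as $r^*$ is kept, and (5) applies to it, with $OPT$ now the optimum under the limits. ■

## 6 Summary and Further Research

The FPTAS of [1] for two-cell downlink rate allocation follows from three elementary facts. Feasibility is the inequality $gg'<1$, the coupling can be minimized exactly for each rounded utility, and rounding loses at most $\epsilon\, OPT$. The algorithm is combinatorial, needs no concavity or monotonicity of the utilities, and computes the list of each cell independently. With a modified ratio, the method also handles limited transmit powers.

We have not tried to optimize the running time, and we do not claim that it improves on that of [1]. Both proofs rely on there being two cells. Larger networks and user mobility are not treated here.
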